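# Recovering smooth functions from partial rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods for ranking assume that a function on the permutations of $n$ items is smooth under adjacent transpositions, but observe it only through rankings of $k$ items. This paper asks how smooth a function can be while remaining invisible to all such rankings. We show that its least Dirichlet energy is of order $k/n^2$ for all $k<n$, and find the sharp constant whenever $k\to\infty$. The constant comes from a variational problem for plane curves, which for $k\sim n$ is solved by Euler's elastica. It follows that the unit ball of the diffusion kernel with parameter $\beta$ can be recovered to within $e^{-\beta(k+1)/n^2}$.

## 1 Introduction

A survey about $n$ items can rarely ask anyone to rank all of them. If each respondent orders only $k$ items, then part of the population's distribution over total rankings stays hidden, however many people are asked. A learning algorithm has to supply the missing part from a prior assumption.

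In the kernel framework of (Kondor & Barbosa, 2010) this assumption is smoothness. That paper represents an interleaving partial ranking by the set of permutations consistent with it, and averages the diffusion kernel $K_{\rm adj}$ of the adjacent transpositions over such sets. The prior compensates for the missing data only if everything that the data cannot see is rough. We therefore ask: *what is the least Dirichlet energy $\gamma_{n,k}$ of a unit function whose average over every partial ranking of order $k$ is zero?*

The two ingredients of this question have been studied separately. The functions with vanishing marginals were decomposed into irreducible representations in (Reiner et al., 2014), and they underlie the multiresolution analysis of (Clémençon et al., 2014; Sibony et al., 2016). Smoothness under adjacent transpositions is the basis of the signal processing methods of (Chen et al., 2021). To our knowledge the only case of the question that has been answered is $k=1$, where $\gamma_{n,1}=2-2\cos(\pi/n)$ is the spectral gap (Bacher, 1994).

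Existing tools fall well short for larger $k$. Kondor and Barbosa show that partial rankings are bandlimited, but there are invisible functions inside the band. The spectrum of the random-to-random shuffle (Dieker & Saliola, 2018), combined with the comparison inequality (5) below, gives a bound of order at most $(1+k^2/n)/n^2$. This does not begin to grow until $k$ reaches $\sqrt n$.

We proceed in three stages: we derive an algebraic test for invisibility (Section 3), construct smooth invisible functions from plane curves (Section 4), and extract a curve from the smoothest invisible functions (Section 5). Our main result (Theorem 12) is that $\gamma_{n,k}$ is always of order $k/n^2$, and that
$$n^2\gamma_{n,k}/k\to\mu(\alpha)\qquad\text{when } k\to\infty,\ k/n\to\alpha\in[0,1].$$
Here $\mu$ is given by a one-dimensional variational problem, with $\mu(0)\approx 8.8$. The value $\mu(1)=28.109\ldots$ is the least bending energy of a rod of unit length whose ends touch.

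## 2 Invisible functions and the group algebra

We follow the conventions of (Kondor & Barbosa, 2010). A total ranking is a permutation $\sigma$, with $\sigma(a)$ the position of item $a$. Functions on $\mathbb S_n$ are vectors in $\mathbb C[\mathbb S_n]$, inner products are conjugate linear in the first argument, and $\dagger$ denotes the adjoint.

An **interleaving partial ranking** of order $k$ is the set $R$ of permutations that put $k$ given items in a given relative order. Let $V_k$ be the span of the indicators $1_R$. The **invisible functions** of order $k$ form the space $N_k=V_k^\perp$, which shrinks as $k$ grows.

With $\tau_i=(i,i+1)$ acting by left multiplication, let $L=\sum_{i<n}(1-\tau_i)$, so that $K_{\rm adj}=e^{-\beta L}$. The **energy** of $f$ is $\mathcal E(f)=\langle f,Lf\rangle=\frac12\sum_i\|f-\tau_if\|^2$, and
$$\gamma_{n,k}=\min\{\mathcal E(f): f\in N_k,\ \|f\|=1\},\qquad 1\le k<n. \tag{1}$$

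### 2.1 Rankings as words

If we write $\sigma$ as the word $\sigma^{-1}(1)\cdots\sigma^{-1}(n)$, left multiplication permutes positions. Let $c_i$ be the cycle that brings the letter in position $i$ to the front and keeps the order of the others. Then $c_i^{-1}c_l$ moves a letter from position $l$ to position $i$, and
$$c_{l+1}=c_l\tau_l=(1,l+1)\,c_l. \tag{2}$$
Let $D=\sum_ic_i$, and let $D_m$ be the same element formed from the last $m$ positions. The product $D_{k+1}\cdots D_n$ brings $n-k$ letters to the front in all possible ways, so its action on $f$ lists the sums of $f$ over the partial rankings of order $k$. Hence
$$N_k=\ker(D_{k+1}\cdots D_n). \tag{3}$$

We use (3) to define $N_k$ in any unitary representation, for $0\le k<n$. Any representation can then supply test vectors for (1), and the minimum is attained in some irrep $\lambda$. The product in (3) maps into the vectors fixed by $\mathbb S_{n-k}$, so an irrep with $\lambda_1<n-k$ is entirely invisible. This is the bandlimitedness found by Kondor and Barbosa.

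We also need the **Jucys–Murphy element** $X=\sum_{l\ge2}(1,l)$. Its eigenvalues in the irrep $\lambda$ are the contents (column minus row) of the removable boxes of $\lambda$ (Okounkov & Vershik, 1996). Applying this also to subgroups, if $\lambda$ has $r$ rows, then
$$X\le\lambda_1-1,\qquad \sum_{l\in S}(1,l)\ge1-r\quad\text{for all }S\subset\{2,\dots,n\}. \tag{4}$$

Finally, (2) gives $\sum_l\|c_{l+1}f-c_lf\|^2=2\mathcal E(f)$. The path on $n$ vertices has spectral gap at least $8/n^2$, so its Poincaré inequality applied to the vectors $c_if$ shows that for $\|f\|=1$,
$$\|Df\|^2\ge n^2-n^3\mathcal E(f)/4. \tag{5}$$

### 2.2 Moving one item

Moving a single item with polynomial weights changes the order of invisibility by a bounded amount.

**Lemma 1** *If $p,q$ are real polynomials whose degrees sum to $d$, then $\sum_{i,l}p(i)q(l)c_i^{-1}c_l$ maps $N_{k+2d}$ into $N_k$. In particular, $D^\dagger D$ preserves $N_k$.*

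**Proof.** It suffices to work in $\mathbb C[\mathbb S_n]$. The adjoint has the same form, so we show that the operator maps $V_k$ into $V_{k+2d}$. It equals $\sum_ap(\sigma(a))\,T_a\,q(\sigma(a))$, where $T_a$ sums over the $n$ reinsertions of item $a$.

Since $\sigma(a)-1$ is a sum of pairwise comparisons, multiplication by $\sigma(a)$ raises the order by at most two. Moreover, $T_a$ preserves $V_k$. Indeed, if $R$ does not involve $a$, then $T_a1_R=n1_R$. Otherwise $T_a1_R$ is the indicator of $R$ with $a$ deleted, plus the indicators of $R$ with $a$ replaced by each item not in $R$. ■

## 3 A test for invisibility

Condition (3) has degree $n-k$ in the elements $D_m$, which makes it hard to compare with $L$. We now derive from it an inequality that is quadratic in $Df$.

Fix $s\ge0$ and a representation whose irreps have at most $s+1$ rows. By (4), $Y=X+s+1\ge1$, so we can define
$$B=n-s-D^\dagger Y^{-1}D.$$
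A prime will denote the corresponding object for the group $\mathbb S_{n-1}$ of positions $2,\dots,n$. Note that $Y$ commutes with this subgroup.

**Proposition 2** *These operators satisfy*
$$DB=(1-Y^{-1})B'D. \tag{6}$$

**Proof.** With $\tau=\tau_1$ we have
$$\tau D'D=D'D,\qquad \tau X=X'\tau+1,\qquad DD^\dagger=D'^\dagger\tau D'+X+n.$$
The first two relations are immediate. For the third, $DD^\dagger$ inserts the first letter anywhere and then brings any letter to the front. Bringing back the same letter contributes $n$. If another letter is chosen, we may instead remove it before inserting, which gives $D'^\dagger\tau D'$. The only difference is that the word in which the two letters trade places originally arose twice, and this accounts for $X$.

The second relation gives $\tau Y^{-1}=Y'^{-1}(\tau-Y^{-1})$. Using the third relation and then the first,
$$DB=(n-1-s)(1-Y^{-1})D-D'^\dagger\tau Y^{-1}D'D=(1-Y^{-1})\big(n-1-s-D'^\dagger Y'^{-1}D'\big)D.\qquad■$$

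The coefficient of $1/s$ in (6) is the recursion for the random-to-random shuffle $D^\dagger D$ in (Axelrod-Freed et al., 2024, Thm. 1.6), which builds on (Dieker & Saliola, 2018). Keeping $s$ finite lets us tune the identity to the order $k$.

**Proposition 3** *If also $s\le k+1$, then every $f\in N_k$ satisfies*
$$\langle Df,Y^{-1}Df\rangle\le(n-s)\|f\|^2. \tag{7}$$
*Equivalently, for every vector $u$,*
$$2\,\mathrm{Re}\langle u,Df\rangle\le\langle u,Yu\rangle+(n-s)\|f\|^2. \tag{8}$$

**Proof.** We show by induction on $n$ that $B$ preserves $N_k$ and is positive semi-definite on it. For $n=k+1$ we have $N_k=\ker D$, where $B=n-s\ge0$.

For larger $n$, $N_k=\{f:Df\in N_k'\}$. The operators $1-Y^{-1}$ and $B'$ commute, preserve $N'_k$, and are positive semi-definite there. By (6), $B$ preserves $N_k$. Let $f\in N_k$ be an eigenvector of $B$. If $Df=0$, its eigenvalue is $n-s$. Otherwise $Df$ is an eigenvector of $(1-Y^{-1})B'$ with the same eigenvalue, which is therefore nonnegative. ■

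### 3.1 A bound for all $n$ and $k$

The test already gives the right order of magnitude.

**Proposition 4** *For all $1\le k<n$, $\gamma_{n,k}\ge2(k+1)/n^2$.*

**Proof.** Let $f$ be a real unit minimizer in an irrep $\lambda$. Put $j=k+1$ and $m=n-\lambda_1\ge1$. The irrep has at most $m+1$ rows and lies in $N_{m-1}$. Taking $s=m$ in (7) and using (4) gives $\|Df\|^2\le n(n-m)$. By (5), $n^2\mathcal E(f)\ge4m$, which suffices if $m\ge j/2$.

If $m<j/2$, we take $s=j$ and get $\|Df\|^2\le(n-j)(\lambda_1+j)$. Realize the irrep in the span of words with $\lambda_1$ blanks and $m$ other letters. For a word $w$ with one blank fewer, let $F_w(i)$ be the coefficient in $f$ of $w$ with a blank inserted at position $i$. This is also the coefficient in $c_if$ of $w$ preceded by a blank. Thus
$$\sum_{w,i}F_w(i)^2=\lambda_1,\qquad\sum_w\Big(\sum_iF_w(i)\Big)^2\le\|Df\|^2,$$
and the variances over uniform $i$ satisfy
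$$n^2\sum_w\mathrm{Var}\,F_w\ge n\lambda_1-(n-j)(\lambda_1+j)=j(j-m).$$
Each $F_w$ changes only when $i$ passes one of the $m$ other letters. A variance is at most a quarter of the squared range, so $\mathrm{Var}\,F_w\le\frac m4\sum_i(F_w(i+1)-F_w(i))^2$. Summing over $w$ gives at most $\frac m2\mathcal E(f)$, and hence
$$n^2\mathcal E(f)\ge2j(j-m)/m\ge2j.\qquad■ \tag{9}$$

### 3.2 Changing the number of items

The next lemma will transfer sharp lower bounds from $k$ proportional to $n$ to the regime $k\ll n$.

**Lemma 5** *If $C\ge1$ and $\gamma_{n,k}\le Ck/n^2$ for all $n>k$, then $(n-Ck)^2\gamma_{n,k}$ is nondecreasing in $n$ for $n>Ck$.*

**Proof.** For $2\le i<n$, the product $\tau_ic_l$ equals $c_l\tau_i$ if $l<i$, equals $c_l\tau_{i-1}$ if $l>i$, and equals $c_i\,(i-1,i+1)$ if $l=i$. Since $(c_l+c_{l+1})(1-\tau_l)=0$, it follows that
$$L'D=DL+\sum_{i=2}^{n-1}(1-\tau_i)c_i.$$
Let $n-1>Ck$, and let $f$ be a unit minimizer for $\gamma=\gamma_{n,k}$. By (5), $\|Df\|\ge n-Ck$. Since $D^\dagger Df\in N_k$, minimality gives $\langle Df,DLf\rangle=\gamma\|Df\|^2$.

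Checking the three irreps of $\mathbb S_3$ shows that $1-(i-1,i+1)\le2(2-\tau_{i-1}-\tau_i)$. Therefore $\sum_i\langle c_if,(1-\tau_i)c_if\rangle\le4\gamma$. By Cauchy–Schwarz, the Rayleigh quotient $\rho$ of $L'$ at $Df$ satisfies $\rho\le\gamma+2\sqrt{\rho\gamma}/\|Df\|$, so
$$\sqrt{\rho/\gamma}\le e^{1/\|Df\|}\le\frac{n-Ck}{n-1-Ck}.$$
As $Df\in N_k'$, we have $\gamma_{n-1,k}\le\rho$. ■

## 4 Invisible functions from plane curves

On $(\mathbb C^2)^{\otimes n}$ the operator $L$ is the ferromagnetic Heisenberg chain. It is a familiar heuristic in physics that its states of energy $O(1/n)$ correspond to slowly varying unit vectors (see, e.g., Kruczenski, 2004). We regard these vectors as the tangents of a curve, and determine what invisibility requires of that curve.

Integrals and norms of functions are taken over $[0,1]$. Call a real $\theta\in H^1[0,1]$ **odd** if $\theta(1-x)=-\theta(x)$. For odd $\theta\ne0$, define the **order** of the curve with tangent $\psi=(\cos\theta,\sin\theta)$ as
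$$a(\theta)=\min_{|t|<1}\frac{\int(1-t\cos\theta)^2}{1-t^2}=\tfrac12\|\sin\theta\|_2^2+\tfrac12\|1-\cos\theta\|_2\|1+\cos\theta\|_2. \tag{10}$$
The minimum is attained where $(1+t)/(1-t)=\|1+\cos\theta\|_2/\|1-\cos\theta\|_2$. For $0<\alpha\le1$ let
$$\Gamma(\alpha)=\inf\Big\{\int\theta'^2:\ \theta\text{ odd},\ a(\theta)\ge\alpha\Big\},\qquad\mu(\alpha)=\Gamma(\alpha)/\alpha, \tag{11}$$
and let
$$\mu(0)=\inf_{\phi\text{ odd},\ \phi\neq0}\frac{2\|\phi'\|_2^2}{\|\phi\|_2^2+\|\phi\|_4^2}. \tag{12}$$
Numerically $\mu(0)\approx8.8$, but no proof uses this value. By (10), $a(\theta)\le\frac12\|\theta\|_2^2+\frac12\|\theta\|_4^2$, so $\mu(\alpha)\ge\mu(0)$.

The condition $a(\theta)\ge1$ means $\int\cos\theta=0$, which for odd $\theta$ says that the ends of the curve meet. By (Miura, 2023, Prop. 2.6), an immersed $H^2$ curve of length one with coinciding endpoints has $\int\theta'^2\ge\varpi^*$, with equality for one loop of the figure-eight elastica. This loop is analytic and mirror symmetric, so
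$$\mu(1)=\varpi^*=32(2m^*-1)\mathsf E(m^*)^2=28.109\ldots,$$
where $\mathsf K,\mathsf E$ are the complete elliptic integrals and $\mathsf K(m^*)=2\mathsf E(m^*)$.

### 4.1 Signatures

Let $x_1<\dots<x_n$ be the order statistics of $n$ uniform points in $[0,1]$. For continuous $\chi:[0,1]\to\mathbb C^2$, the normalized **signature** is
$$S_n(\chi)=\mathbb E[\chi(x_1)\otimes\dots\otimes\chi(x_n)].$$
It is unchanged by reparametrizing the form $\chi\,dx$. Integrating out the extracted point gives
$$DS_n(\chi)=n\Big(\int\chi\Big)\otimes S_{n-1}(\chi). \tag{13}$$
Thus the signature of a curve whose ends meet lies in $N_{n-1}$. The norm estimate in the next lemma goes back to (Hambly & Lyons, 2010).

**Lemma 6** *Let $\phi$ be a fixed smooth function, $\varepsilon=\varepsilon_n\in(0,1]$, $\theta=\varepsilon\phi$, and $f=S_n(\cos\theta,\sin\theta)$. Then $\liminf\|f\|>0$ and*
$$\mathcal E(f)/\|f\|^2=\frac{\varepsilon^2}n\Big(\int\phi'^2+o(1)\Big).$$

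**Proof.** Let $(y_l)$ be an independent copy of $(x_l)$. Then $\|f\|^2=\mathbb E\Omega$, where $\Omega=\prod_l\cos(\theta(x_l)-\theta(y_l))$. We have $\max_l|x_l-y_l|\to0$ in probability and $\mathbb E\sum_l(x_l-y_l)^2\le1/3$. Since $\cos u\ge e^{-u^2}$ for $|u|\le1$, Jensen's inequality gives $\mathbb E\Omega\ge e^{-\|\phi'\|_\infty^2/3}-o(1)$.

Let $\Omega_i$ omit the factors $i$ and $i+1$. By the Cauchy–Binet formula,
$$\langle f,(1-\tau_i)f\rangle=\mathbb E\big[\Omega_i\sin(\theta(x_{i+1})-\theta(x_i))\sin(\theta(y_{i+1})-\theta(y_i))\big].$$
Here $|\Omega_i|\le1$ and $\max_i|\Omega_i-\Omega|\to0$ in probability. Write the spacings as normalized independent exponential variables. Then $n/\varepsilon^2$ times the sum over $i$ of the products of sines is bounded in $L^2$, and tends to $\int\phi'^2$ in probability by the law of large numbers. ■

### 4.2 Filtering an open curve

When the ends do not meet, we place the signature in a periodic family whose high frequencies are invisible, and filter out the rest. Let $\|u\|_*^2=\|u\|^2+(n/\varepsilon^2)\mathcal E(u)$.

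**Lemma 7** *In the setting of Lemma 6, let $\psi=(\cos\theta,\sin\theta)$, and suppose that $k\to\infty$ with $n\varepsilon^2/k$ between positive constants. Let $h>1/2$ be a fixed smooth function with $\int h^2=\int h$, and put*
$$z=\frac{\int h\psi}{\int h},\qquad b=\int h\,(1-z\cdot\psi),\qquad\xi_\omega=\psi+(e^{\mathrm i\omega}-1)hz.$$
*Suppose that $nb\ge(1+\delta)k$ for a fixed $\delta>0$, and that $|\xi_\omega(x)|$ is uniformly bounded away from zero. Then there are $F\in N_k$ with $\|F-f\|_*\to0$.*

**Proof.** Let $\eta_\omega=1+(e^{\mathrm i\omega}-1)h$, which is bounded away from zero because $h>1/2$. Put $f_\omega=S_n(\xi_\omega\bar\eta_\omega)$. From $\int h(1-h)=0$ and $\int h(\psi-hz)=0$ we get
$$\int\xi_\omega\bar\eta_\omega=\int\psi,\qquad\int|\xi_\omega|^2=\int|\eta_\omega|^2=1.$$
By (13), $D_{k+1}\cdots D_nf_\omega$ is a trigonometric polynomial in $\omega$ of degree at most $k$. So the coefficient of $e^{-\mathrm ij\omega}$ in $f_\omega$ lies in $N_k$ for every $j>k$.

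We first bound $f_\omega$ for all $\omega$. Write $\xi_\omega\bar\eta_\omega=|\eta_\omega|^2\zeta$, where
$$\zeta=\xi_\omega/\eta_\omega=\psi+(e^{\mathrm i\omega}-1)h(z-\psi)/\eta_\omega.$$
We have $\zeta'=O(\varepsilon)$, and $|\zeta|$ lies between positive constants. The length $\int|\xi_\omega\eta_\omega|$ is at most one. Passing to normalized arclength, $f_\omega$ is a number in $[0,1]$ times the signature of an $O(\varepsilon)$-Lipschitz field of unit vectors. Hence $\|(1-\tau_i)f_\omega\|=O(\varepsilon/n)$ and $\|f_\omega\|_*=O(1)$.

Next let $|\omega|\le M/k$ for a fixed $M$. Change variables by $dy=|\eta_\omega|^2dx$, so that $f_\omega=S_n(\tilde\zeta)$ with $\tilde\zeta(y)=\zeta(x(y))$. Since $x(y)-y=O(\omega^2)$ in $C^1$ and $1-z\cdot\psi=O(\varepsilon^2)$,
$$\|\tilde\zeta-\psi\|_{C^1}=O(\varepsilon|\omega|),\qquad p:=\psi\cdot\tilde\zeta=1-\mathrm i\omega h(1-z\cdot\psi)+O(\varepsilon^2\omega^2).$$
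By Chebyshev's inequality, $\sum_l\log p(x_l)=-\mathrm i\omega nb+o(1)$ in probability, and its real part is $O(1/k)$. The component of $\bigotimes_l\tilde\zeta(x_l)$ orthogonal to $\bigotimes_l\psi(x_l)$ has squared norm $O(n\varepsilon^2\omega^2)=O(1/k)$. Consequently
$$\bigotimes_l\tilde\zeta(x_l)-e^{-\mathrm i\omega nb}\bigotimes_l\psi(x_l)\to0$$
in mean square. The same holds, uniformly in $i$, with the factors $i$ and $i+1$ omitted.

On those two factors, $1-\tau_i$ produces a vector of norm $O(\varepsilon(x_{i+1}-x_i))$. This vector changes by $O(\varepsilon|\omega|(x_{i+1}-x_i))$ when $\tilde\zeta$ replaces $\psi$. Thus $(1-\tau_i)(f_\omega-e^{-\mathrm i\omega nb}f)$ has norm $o(\varepsilon/n)$ uniformly in $i$. We conclude that $\|e^{\mathrm i\omega nb}f_\omega-f\|_*\to0$ uniformly for $|\omega|\le M/k$.

Finally, let $F$ be the average of $e^{\mathrm i\omega\lceil nb\rceil}f_\omega$ against the Fejér kernel of degree $\lfloor\delta k/2\rfloor$. Only coefficients with $j>k$ contribute, so $F\in N_k$. The Fejér kernel has mass $O(1/(\delta M))$ outside $|\omega|\le M/k$. Letting $k\to\infty$ and then $M\to\infty$ finishes the proof. ■

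**Proposition 8** *If $k\to\infty$ and $k/n\to\alpha\in[0,1]$, then $\limsup n^2\gamma_{n,k}/k\le\mu(\alpha)$.*

**Proof.** For $\alpha=1$, apply (13) and Lemma 6 to the elastica.

Let $0<\alpha<1$. If $a(\theta)=\alpha$, then the minimizing $t$ in (10) is nonzero, and the derivative of $a$ in the odd direction $\sin\theta$ is
$$\frac{2t}{1-t^2}\int(1-t\cos\theta)\sin^2\theta\ne0.$$
So in (11) it suffices to consider smooth $\theta$ with $a(\theta)>\alpha$. For such a $\theta$ and its minimizing $t$, take $\varepsilon=1$ and $h=(1-t\cos\theta)/(1-t^2)>1/2$.

Stationarity in $t$ gives $\int h\cos\theta=t\int h^2$. Together with $(1-t^2)h^2=h-th\cos\theta$ and oddness, this yields $\int h^2=\int h$, $z=(t,0)$ and $b=a(\theta)$. Expanding the squares shows that $|\xi_\omega|=|\eta_\omega|$. Lemmas 6 and 7 now give $\limsup n\gamma_{n,k}\le\int\theta'^2$.

For $\alpha=0$, fix a smooth odd $\phi\ne0$ and $\delta>0$, and set
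$$h=\frac12+\frac{\phi^2+\delta}{2\|\phi^2+\delta\|_2},\qquad n\varepsilon^2\int h\phi^2=(1+2\delta)k.$$
Then $\int h^2=\int h$ and $\varepsilon\to0$. Moreover $\xi_\omega=\eta_\omega\psi+O(\varepsilon)$, and $b=\varepsilon^2\int h\phi^2+O(\varepsilon^4)$ because $\int h\phi=0$. The two lemmas bound the limsup by $(1+2\delta)\int\phi'^2/\int h\phi^2$. As $\delta\to0$ this tends to the quotient in (12). ■

## 5 Curves from invisible functions

For the matching lower bound we must allow every irrep, with no tensor structure to start from. We first obtain a curve in a complex Hilbert space, and then compare it with a plane curve.

### 5.1 The limiting curve

The construction rests on the fact that averaged insertion moves commute in the limit, so that they can be treated as random variables. The same principle underlies the quantum de Finetti theorem of (Størmer, 1969).

**Proposition 9** *Suppose that $n\to\infty$, $k/n\to\alpha>0$ and $n\gamma_{n,k}\to E<\infty$. Then there is an $H^1$ map $\psi$ from $[0,1]$ to a complex Hilbert space such that $|\psi|=1$, $\langle\psi,\psi'\rangle=0$ almost everywhere, $\int|\psi'|^2\le E$, and*
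$$\int\big|1-t\langle\psi(x_0),\psi(x)\rangle\big|^2dx\ge\alpha(1-t^2)\qquad\text{for all }x_0,t\in[0,1]. \tag{14}$$

**Proof.** Let $f$ be a unit minimizer in an irrep with $r$ rows. Limits in $n$ are taken along a fixed free ultrafilter.

*Step 1: displacements.* Fix $\ell$ and cut the positions into $\lceil n/\ell\rceil$ intervals of length at most $\ell$. Then $L$ dominates the sum of their commuting Laplacians, whose positive eigenvalues are bounded below in terms of $\ell$. Since $\mathcal E(f)\to0$, this sum eventually has a null vector, which is fixed by the corresponding Young subgroup. Young's rule gives $r\le\lceil n/\ell\rceil$. Hence $r=o(n)$.

By (2), $v_l=(c_{l+1}-c_l)f$ lies in the range of the projection $P_l=(1-(1,l+1))/2$. By (4), a sum of $\ell$ distinct $P_l$ has norm at most $(\ell+r)/2$. Cauchy–Schwarz gives $\|\sum v_l\|^2\le\|\sum P_l\|\sum\|v_l\|^2$, so for any $i$ and $\ell$,
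$$\|c_{i+\ell}f-c_if\|^2\le(\ell+r)\sum_{l=i}^{i+\ell-1}\langle f,(1-\tau_l)f\rangle. \tag{15}$$

*Step 2: the commutative limit.* For a dyadic interval $I\subset[0,1]$, let $c_I$ be the average of the $c_i$ with $i/n\in I$. Put $G_{IJ}=c_I^\dagger c_J$.

Two insertion moves whose four indices are pairwise at least five apart can be performed in the opposite order, provided that each index is adjusted by at most one. The adjustments depend only on the relative order of the indices. A bounded translation on each of these finitely many order cells changes the uniform distribution of the indices by $O(1/n)$ in total variation. The excluded tuples also have probability $O(1/n)$. Thus any two fixed $G_{IJ}$ have a commutator of norm $O(1/n)$.

Modulo sequences tending to zero in norm, the sequences $G_{IJ}$ therefore generate a commutative unital $C^*$-algebra. By the Gelfand and Riesz theorems, we may regard them as continuous functions on a compact probability space, with $\mathbb EQ=\lim\langle f,Qf\rangle$ for every polynomial $Q$ in them. These polynomials are dense in the continuous functions.

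At each sample point, $(G_{IJ})$ is positive semi-definite, so $G_{IJ}=\langle\psi_I,\psi_J\rangle$ for vectors $\psi_I$ of norm at most one. Each $\psi_I$ is the mean of the vectors of the two halves of $I$. By martingale convergence, the $\psi_I$ are the averages of a function $\psi$ with $|\psi|\le1$.

*Step 3: energy.* Let $I$ run over the dyadic intervals of length $\epsilon$ that have a right neighbor $I^+$. Averaging (15) with $\ell=\lfloor\epsilon n\rfloor$ gives $\mathbb E\sum_I|\psi_{I^+}-\psi_I|^2\le\epsilon E$. By Fatou's lemma,
$$Z=\liminf_{\epsilon\to0}\epsilon^{-1}\sum_I|\psi_{I^+}-\psi_I|^2$$
has $\mathbb EZ\le E$. Wherever $Z$ is finite, piecewise linear interpolation and weak compactness show that $\psi\in H^1$ and $\int|\psi'|^2\le Z$.

For a dyadic interval $W$, let $E_W=\lim n\sum_l\langle f,(1-\tau_l)f\rangle$, summed over the adjacent transpositions inside $W$. The $E_W$ of a given length sum to at most $E$. For any vector $g$, the quantity $\langle g,(1-G_{WW})g\rangle$ is the variance of $c_ig$ over $i/n\in W$. Hence (15) gives
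$$\mathbb E(1-G_{WW})\le|W|E_W, \tag{16}$$
so $|\psi|=1$ almost surely.

*Step 4: phase.* Let $I,J$ be the left and right halves of $W$, and let $g=Qf$ for a polynomial $Q$. By (2), $v_l$ is orthogonal to $(c_l+c_{l+1})g$. For $i<i'$ we therefore have
$$\langle c_ig,(c_{i'}-c_i)f\rangle=\sum_{l=i}^{i'-1}\big\langle c_ig-\tfrac12(c_l+c_{l+1})g,\ v_l\big\rangle.$$
Averaging over $i/n\in I$ and $i'/n\in J$ and applying Cauchy–Schwarz,
$$\big|\mathbb E[\bar Q\,(G_{IJ}-1)]\big|^2\le8|W|E_W\,\mathbb E\big[|Q|^2(1-G_{WW})\big].$$
Taking the supremum over $|Q|\le1$ and using (16) gives $\mathbb E|G_{IJ}-1|\le3|W|E_W$.

So the sum of $|\mathrm{Im}\,G_{IJ}|$ over all $W$ of length $\epsilon$ has expectation at most $3\epsilon E$. As $W$ shrinks to a point of differentiability, $\mathrm{Im}\,G_{IJ}/|W|$ tends to $\frac12\mathrm{Im}\langle\psi,\psi'\rangle$. By Fatou's lemma this limit vanishes almost everywhere, almost surely. The real part of $\langle\psi,\psi'\rangle$ vanishes because $|\psi|=1$.

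*Step 5: the constraint.* Again let $g=Qf$. Approximate the indicators of the intervals occurring in $Q$ by polynomials in $L^1$. By Lemma 1, for every $\delta>0$ there is a $d$ such that $g$ is within $\delta$ of $N_{k-d}$ for all large $n$. Since $r=o(n)$, we may apply (8) with $s=k-d$. Divide by $n$, take $u=tc_Ig$, and let $\delta\to0$. This gives
$$2t\,\mathrm{Re}\langle c_Ig,Dg\rangle/n\le t^2\langle c_Ig,(X/n+\alpha)c_Ig\rangle+(1-\alpha)\|g\|^2+o(1). \tag{17}$$

Since $D/n=c_{[0,1]}$, only the term with $X$ remains to be identified. The permutation $c_i^{-1}(1,l)c_{i'}$ moves a letter near position $l$ to position $i$, and puts the letter from position $i'$ in the vacated place. So, for well separated indices,
$$\langle c_ig,(1,l)c_{i'}g\rangle=\langle c_{i'}^{-1}c_lg,\ c_i^{-1}c_lg\rangle,$$
after bounded adjustments of the indices on the right that depend only on their relative order.

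Average over $i/n,i'/n\in I$ and $l/n\in J$. The adjustments cost $O(1/n)$ as in Step 2. By (16), replacing both occurrences of $c_lg$ by $c_Jg$ costs $O_Q(|J|^{1/2})$ in the limit, and leaves $\|G_{IJ}g\|^2$. Averaging over finer and finer partitions into intervals $J$, we obtain
$$\lim\langle c_Ig,Xc_Ig\rangle/n=\mathbb E\Big[|Q|^2\int|\langle\psi_I,\psi(x)\rangle|^2dx\Big].$$

As $Q$ is arbitrary, (17) shows that almost surely, for all dyadic $I$ and rational $t$,
$$\int|1-t\langle\psi_I,\psi(x)\rangle|^2dx\ge\alpha(1-t^2|\psi_I|^2).$$
Continuity gives (14). Since $Z\le E$ with positive probability, some sample point has all the required properties. ■

### 5.2 Flattening the curve

Call $\vartheta\in H^1([0,1],[0,\pi])$ a **profile** if $\vartheta(0)=0$, and call $\int\vartheta'^2$ its energy. Put $U_t(v)=t\cos^2v-2\cos v$, so that $(1-t\cos v)^2=1+tU_t(v)$.

**Lemma 10** *Fix $e>0$. For each $t\in[0,1]$ there is a profile $\vartheta_t$ of energy $e$ that maximizes $\int U_t(\vartheta)$ among profiles of energy at most $e$. It can be chosen so that $\int\cos\vartheta_t$ and $\int\cos^2\vartheta_t$ are continuous in $t$.*

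**Proof.** The function $U=U_t$ is strictly increasing on $[0,\pi]$. Let
$$A(M)=\int_0^M\sqrt{U(M)-U(v)}\,dv,\qquad T(M)=\int_0^M\frac{dv}{\sqrt{U(M)-U(v)}}.$$
A profile with maximum $M$ has $A(M)\le\int|\vartheta'|\sqrt{U(M)-U(\vartheta)}$. If its energy is at most $e$, Cauchy–Schwarz gives
$$\int U(\vartheta)\le U(M)-A(M)^2/e. \tag{18}$$
The right side has derivative $U'(M)(1-AT/e)$.

Put $m=\sin^2(M/2)$ and $q=tm/(1-t+tm)$, and substitute $\sin(v/2)=\sqrt m\sin\varphi$. Then
$$AT=4\int_0^{\pi/2}\frac{\cos^2\varphi\sqrt{1+q\sin^2\varphi}}{\sqrt{1-m\sin^2\varphi}}\,d\varphi\ \int_0^{\pi/2}\frac{m\,d\varphi}{\sqrt{1+q\sin^2\varphi}\sqrt{1-m\sin^2\varphi}}.$$
As $m$ grows, $q$ is nondecreasing and $q/m$ is nonincreasing, so both integrands increase. Thus $AT$ increases strictly from $0$ to $\infty$, and the right side of (18) is largest at the unique $M_t$ with $AT=e$.

The increasing solution of $\vartheta'=T(M_t)\sqrt{U(M_t)-U(\vartheta)}$ with $\vartheta(0)=0$ reaches $M_t$ at $x=1$. It has energy $AT=e$ and gives equality in (18). Since $AT$ is jointly continuous in $(t,m)$, $M_t$ is continuous. The same substitution expresses the two moments as ratios of integrals that are continuous in $t$. ■

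**Proposition 11** *In the setting of Proposition 9, $E\ge\Gamma(\alpha)$.*

**Proof.** A constant $\psi$ violates (14) for $t$ just below $1$. So by continuity there is an $x_0\in(0,1)$ with
$$x_0\int_0^{x_0}|\psi'|^2=(1-x_0)\int_{x_0}^1|\psi'|^2.$$
The common value is $x_0(1-x_0)\int|\psi'|^2$, which is at most $e=E/4$.

Let $w(x)=\langle\psi(x_0),\psi(x)\rangle$, and define $\vartheta(x)\in[0,\pi]$ by $1-\cos\vartheta=|1-w|$. Since $\psi'$ is orthogonal to $\psi$ and $|w|\ge|\cos\vartheta|$,
$$|(\cos\vartheta)'|\le|w'|\le\sqrt{1-|w|^2}\,|\psi'|\le\sin\vartheta\,|\psi'|.$$
Differentiating $\arccos((1-\delta)\cos\vartheta)$ and letting $\delta\to0$ shows that $\vartheta\in H^1$ and $|\vartheta'|\le|\psi'|$. Hence the restrictions of $\vartheta$ to the two sides of $x_0$, rescaled to $[0,1]$, are profiles of energy at most $e$.

We also have $|1-tw|\le1-t+t|1-w|=1-t\cos\vartheta$. By (14) and Lemma 10,
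$$\alpha(1-t^2)\le\int(1-t\cos\vartheta_t)^2\qquad\text{for all }t\in[0,1]. \tag{19}$$

Let $\theta_t$ be the odd function with $\theta_t((1+x)/2)=\vartheta_t(x)$, so that $\int\theta_t'^2=E$. Its minimizing parameter $t^*(t)\in(-1,1)$ in (10) is continuous in $t$. If $t^*(0)>0$, then $t^*$ has a fixed point $t\in(0,1)$, and (19) says that $a(\theta_t)\ge\alpha$. Otherwise $\int\cos\theta_0\le0$, so some multiple $\theta=\nu\theta_0$ with $0<\nu\le1$ has $\int\cos\theta=0$ and $a(\theta)=1$. In both cases $\Gamma(\alpha)\le E$. ■

## 6 The sampling theorem

We can now put the two directions together.

**Theorem 12** *There is an absolute constant $C$ such that for all $1\le k<n$,*
$$\frac{2(k+1)}{n^2}\le\gamma_{n,k}\le\frac{Ck}{n^2}.$$
*If $k\to\infty$ and $k/n\to\alpha\in[0,1]$, then $n^2\gamma_{n,k}/k\to\mu(\alpha)$, with $\mu$ given by (11) and (12). In particular, $n\gamma_{n,n-1}\to\varpi^*=28.109\ldots$*

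**Proof.** The lower bound is Proposition 4. By Proposition 8 and compactness of $[0,1]$, the ratio $n^2\gamma_{n,k}/k$ is bounded for all $k\ge k_0$, for some $k_0$. For $k<k_0<n$ we use $\gamma_{n,k}\le\gamma_{n,k_0}$. Only finitely many pairs remain, which proves the upper bound.

For $\alpha>0$, the limit follows from Propositions 8 and 11, the latter applied along convergent subsequences. For $\alpha=0$, fix $0<\alpha_1<1/C$ and let $n_1=\lceil k/\alpha_1\rceil$, which is eventually less than $n$. By Lemma 5,
$$n^2\gamma_{n,k}/k\ge(n_1-Ck)^2\gamma_{n_1,k}/k\to(1-C\alpha_1)^2\mu(\alpha_1)\ge(1-C\alpha_1)^2\mu(0).$$
Letting $\alpha_1\to0$ matches Proposition 8. ■

To state the consequence for learning, let $\|f\|_K^2=\langle f,e^{\beta L}f\rangle$ be the squared RKHS norm of $K_{\rm adj}$, where $\beta>0$. Let $f_k$ be the function of least RKHS norm with the same averages as $f$ over all partial rankings of order $k$. This is the usual kernel interpolant, a linear combination of the averaged kernels $K(R,\cdot)$. We take $C$ in Theorem 12 to be an integer, at least $2$.

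**Corollary 13** *For every $f$ and all $1\le k<n$,*
$$\|f-f_k\|\le e^{-\beta\gamma_{n,k}/2}\|f\|_K\le e^{-\beta(k+1)/n^2}\|f\|_K.$$
*If $Ck<n$, then every method of reconstruction from these averages has error at least $e^{-C^2\beta k/(2n^2)}$ for some $f$ with $\|f\|_K=1$.*

**Proof.** The difference $u=f-f_k$ is the RKHS projection of $f$ onto $N_k$, so $\|u\|_K\le\|f\|_K$. Jensen's inequality for the spectral measure of $L$ gives $\|u\|_K^2\ge e^{\beta\gamma_{n,k}}\|u\|^2$.

For the converse, let $\lambda$ be an irrep attaining $\gamma_{n,Ck}$, and put $m=n-\lambda_1$ and $j=Ck+1$. Either $m\ge j/2$, or (9) and Theorem 12 give $2(j-m)/m\le C$. In both cases $m\ge j/C>k$, so the whole irrep lies in $N_k$. It contains an eigenvector $u$ of $L$ with eigenvalue at most $C^2k/n^2$, and $u$ and $-u$ produce the same data. ■

Likewise, on the class $\mathcal E(f)\le1$ the optimal worst-case error is exactly $\gamma_{n,k}^{-1/2}$. The interpolant of least energy attains it, and the two signs of a minimizer in (1) cannot be told apart.

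Top-$k$ rankings have no comparable property. Let $\varphi$ be one period of a sine on positions $1,\dots,n-k$ and zero elsewhere. Then $f(\sigma)=\varphi(\sigma(1))$ is invisible to all top-$k$ rankings and has Rayleigh quotient $O((n-k)^{-2})$. Reporting even the top half of a ranking improves on the spectral gap by only a constant factor.

## 7 Conclusions

We have shown that interleaving partial rankings and the adjacent transposition kernel are well matched. At the diffusive scale $\beta=tn^2$, where an item drifts across a fixed fraction of the list, rankings of about $t^{-1}\log(1/\delta)$ items determine every function in the unit ball to within $\delta$. This length does not depend on the number of items, and for large $n$ it is optimal up to a constant factor.

The sharp constant cannot be read off from bandlimitedness. For $k\ge n/2$, our asymptotically optimal invisible functions lie in irreps with two rows, all of which are inside the band of the data. What makes them invisible is the shape of a curve, and for $k\sim n$ that curve has to close up.

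Our results concern exact averages, so they describe the error that remains with unlimited data. We have not treated sampling noise, the exact limit of $n^2\gamma_{n,k}$ for fixed $k>1$, or the best constant in the exponent of Corollary 13.
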